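\documentclass[lettersize,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\huge From Fresh Actuation to Stable Control: A Battery--Channel Law for Energy-Harvesting Actuators Driving Real Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-square stabilization of a controllable single-input linear plant by an energy-harvesting actuator with no data buffer. An input is applied only if a packet and an energy unit are present in the same slot. Energy arrivals and packet deliveries are Bernoulli with probabilities $\lambda$ and $\mu$, the battery holds $B_m$ units, and the transmitter observes the plant and the receiver. Let $\Psi=B_m\ln(1+\frac{1}{B_m}\ln\frac{1}{1-\mu})$. For plants of spectral radius at most $\rho$, where $(1-\lambda)\rho^2<1$, we prove that up to $c\Psi$ unstable modes can always be stabilized, and that no causal policy stabilizes a plant with $C(\Psi+1)$ or more real modes of modulus at least $\rho_0>1$. The constants depend only on $\lambda$, $\rho$, and $\rho_0$. With a fixed battery, the erasure probability must therefore be doubly exponentially small in the number of such modes. For plants that stay controllable under a fixed downsampling, we also give a sufficient condition that does not depend on the plant order. Finally, if $\mu>\lambda$, the schedules that minimize the age of information and the age of actuation both fail on stabilizable plants whose spectral radius is arbitrarily close to one.
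\end{abstract}

\section{Introduction}
Status updates are often sent so that a remote device can act on them. The Age of Information (AoI) \cite{kaul} records how old the latest received update is. The Age of Actuation (AoA), introduced by Nikkhah, Ephremides, and Pappas \cite{nikkhahWPT,nikkhahSem}, records how long ago the device last acted. The two differ when the actuator runs on harvested energy, because a packet that finds no energy has no effect. In \cite{nikkhah}, the same authors consider an erasure channel and an actuator with a finite battery. They prove that an age-threshold policy minimizes the average AoA, and they observe that it can outperform the AoI-optimal policy of transmitting in every slot.

Fresh actuation is itself a means to an end, which is usually to keep a physical process under control. This raises two questions. How large a battery and how reliable a channel does a given process need? And does an age-optimal schedule make good use of them?

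An age cannot settle these questions for a process with several unstable modes. One scalar input does not reset such a process. Several inputs have to work together, and the correct value of the first depends on when the others will be applied. What matters is thus how many future actuations can be promised, and how reliably. A battery can back only $B_m$ promises at a time. A longer sequence needs pauses for recharging, during which the state grows, and an erasure late in the sequence then becomes very expensive. We show that this effect ties the battery and the channel together through a single quantity.

\subsection{Related Work}
The closest results come from two lines of work.

\subsubsection{Control over Erasure Channels}
Let $h$ be the sum of the logarithms of the moduli of the unstable eigenvalues. With unlimited energy and acknowledgments, a single-input plant is mean-square stabilizable if $(1-\mu)e^{2h}<1$, and it is not if $(1-\mu)e^{2h}>1$ \cite{sinopoli,elia,schenato}. Memory or processing at the actuator relaxes this requirement \cite{gupta,quevedo}. So does advance knowledge of the erasures \cite{ramnarayan}, where the value of predictable actuation for vector plants was pointed out. These models have no energy constraint.

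\subsubsection{Energy Harvesting}
Threshold policies minimize the AoI of a harvesting source with a finite battery \cite{bacinoglu,arafa}. Estimation and control with a harvesting \emph{sensor} are studied in \cite{nourian,cai,dutta,watkins}. Cai and Lau \cite{cai} give a sufficient stability condition that involves the instability of the plant and the battery capacity. Watkins \emph{et al.} \cite{watkins} give an exact stability test for a fixed controller and a fixed memoryless policy. They also show that greedy transmission suffices for scalar plants, and that policies with a dwell time can succeed on vector plants where it fails.

We are not aware of earlier matching necessary and sufficient conditions, over all policies, on the battery and the channel that a vector plant needs in the model of \cite{nikkhah}.

\subsection{Contribution}
We attach a controllable single-input linear plant to the system of \cite{nikkhah}. Its spectral radius is at most $\rho$, where $(1-\lambda)\rho^2<1$. We define
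\begin{equation}\label{eq:Psi}
\gamma=\ln\frac{1}{1-\mu},\qquad \Psi=B_m\ln\Big(1+\frac{\gamma}{B_m}\Big).
\end{equation}
The constants below depend on $\lambda$ and on the bounds on the eigenvalues, but not on $\mu$, $B_m$, or the plant.
\begin{itemize}
\item We construct a policy that stabilizes every such plant with at most $c\Psi$ unstable eigenvalues, real or complex.
\item We prove that every such plant with at least $C(\Psi+1)$ real eigenvalues of modulus at least $\rho_0>1$ is unstable under all causal policies, including nonlinear and event-triggered ones. If all unstable eigenvalues are of this kind, the two conditions match up to constants.
\item We show that a battery and an exponent $\gamma$ proportional to $1+h$ suffice for plants of any order that remain controllable under a fixed downsampling.
\item For $\mu>\lambda$, we show that each stationary policy based on the truncated AoA and the battery level fails on some stabilizable plants with spectral radius arbitrarily close to one.
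\end{itemize}

\section{System Model}
We first recall the communication and energy dynamics of \cite{nikkhah} and add the plant. We then define stability and the measures of instability.

\subsection{System Dynamics}
At the start of slot $k\ge1$, the transmitter chooses a decision $d(k)\in\{0,1\}$ and an input $u(k)\in\mathbb{R}$. If $d(k)=1$, it sends $u(k)$. The channel success $M(k)$ and the energy arrival $\Lambda(k)$ are independent i.i.d.\ Bernoulli sequences with means $\mu,\lambda\in(0,1)$. We write $\bar\mu=1-\mu$ and $\bar\lambda=1-\lambda$. The actuation indicator and the battery level are
\begin{align}
\omega(k)&=d(k)\,M(k)\,\mathbf{1}\{B(k-1)+\Lambda(k)\ge1\},\\
B(k)&=\min\{B(k-1)+\Lambda(k)-\omega(k),\,B_m\},
\end{align}
where $1\le B_m<\infty$. The AoA is $A(k)=1$ if $\omega(k)=1$, and $A(k)=A(k-1)+1$ otherwise.

The state of the plant at the end of slot $k$ is
\begin{equation}\label{eq:plant}
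x(k)=Fx(k-1)+\omega(k)\,u(k)\,g+w(k).
\end{equation}
Here $F$ is a real square matrix, $g$ is a real vector, and $(F,g)$ is controllable. The noise $w(k)$ is i.i.d.\ with zero mean and finite covariance, and it is independent of the channel and the energy.

\begin{remark}
As in \cite{nikkhah}, a packet is used in its own slot or lost, and every actuation costs one energy unit, whatever the packet contains. A packet carries a real number. A noiseless feedback link tells the transmitter $A(k)$, hence $\omega(k)$, and $B(k)$.
\end{remark}

\subsection{Considered Metrics: Stability and Instability}
A \emph{policy} selects $(d(k),u(k))$ from the history $\mathcal{H}_{k-1}$. This contains all variables up to the end of slot $k-1$, including the plant states, and any private randomness. The policies that we construct use only $x$, $\omega$, and $B$. The plant is \emph{stabilizable} if some policy gives
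\begin{equation}\label{eq:stable}
\sup_{k\ge0}\E|x(k)|^2<\infty\quad\text{for every }x(0)\text{ and }B(0).
\end{equation}

An eigenvalue is \emph{unstable} if its modulus is at least one. Eigenvalues are always counted with multiplicity. We denote the number of unstable eigenvalues by $n$, and the sum of the logarithms of their moduli by $h$. Thus $e^h$ is the Mahler measure of $F$.

Throughout, we fix $1<\rho_0\le\rho$ with
\begin{equation}\label{eq:rho}
\bar\lambda\rho^2<1,
\end{equation}
and we assume that the spectral radius of $F$ is at most $\rho$. Apart from a boundary case, this loses nothing. If $B(0)=0$, no input is applied in the first $k$ slots with probability at least $\bar\lambda^k$, so no plant of spectral radius above $\bar\lambda^{-1/2}$ is stabilizable.

By \eqref{eq:rho}, we can also fix $\rho_1>\rho$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:beta}
\beta=q\rho_1^2<1,\qquad\text{where } q=\bar\lambda+\lambda\theta.
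\end{equation}
Markov's inequality, applied to $\theta$ raised to the number of arrivals, gives
\begin{equation}\label{eq:chernoff}
\Pr\{\text{fewer than }j\text{ arrivals in }m\text{ slots}\}\le\theta^{-j}q^m .
\end{equation}

\section{Stabilization under General Scheduling}
This section describes a stabilizing policy and the property of real modes that limits every policy. It then states the resulting law.

\subsection{Policy Characterization}
Only the unstable part of the plant needs to be controlled, so suppose in this subsection that $F$ has order $n$. Without noise, if $x(0)=\sum_i c_iF^{-t_i}g$, then the inputs $u(t_i)=-c_i$ drive the state to zero. The next lemma lets us place these inputs in windows of our choice. It also bounds the state when any of them is lost.

\begin{lemma}\label{lem:plan}
There are a constant $K_1\ge1$, depending only on $\rho$ and $\rho_1$, and a norm on $\mathbb{R}^n$ with the following property. For any integers $\sigma_1,\dots,\sigma_n\ge0$, there are distinct slots $t_i\in\{\sigma_i+1,\dots,\sigma_i+n\}$ and linear forms $c_i$ such that $x=\sum_{i=1}^n c_i(x)F^{-t_i}g$ and
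\begin{equation}\label{eq:plan}
\Big\|F^kx-\sum_{i\in\mathcal{I}}c_i(x)F^{k-t_i}g\Big\|\le K_1^n\rho_1^k\|x\|
\end{equation}
for all $x$, all $k\ge0$, and all $\mathcal{I}\subseteq\{i:t_i\le k\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}. The slots are chosen by the classical maximal-volume principle \cite{goreinov}.
\end{proof}

Fix an integer $L\ge2$ with $K_1^2\theta^{-1}q^{-2}\beta^L\le1/9$, and put
\begin{equation}\label{eq:stages}
J=\lceil n/B_m\rceil,\qquad s_j=nL^j,\quad 1\le j\le J.
\end{equation}
We apply Lemma~\ref{lem:plan} with $\sigma_i=s_{\lceil i/B_m\rceil}$. The inputs then form $J$ bursts of at most $\min\{B_m,n\}$ actuations, separated by geometrically growing pauses. The policy repeats the round in Algorithm~\ref{alg:round}.

\begin{algorithm}
\caption{One round, with time counted from its start}
\label{alg:round}
\begin{algorithmic}[1]
\STATE Set $u(t_i)\leftarrow-c_i(x(0))$ for $i=1,\dots,n$
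\FOR{$j=1,\dots,J$}
\STATE Stay silent until the end of slot $s_j$
\IF{$B(s_j)<\min\{B_m,n\}$}
\STATE End the round now
\ENDIF
\STATE Send $u(t_i)$ in each slot $t_i\in\{s_j+1,\dots,s_j+n\}$
\ENDFOR
\STATE End the round after slot $s_J+n$
\end{algorithmic}
\end{algorithm}

\subsection{Structural Property of Real Modes}
A general policy may revise its plan in every slot. For real modes, this freedom is of limited use. If a few future inputs nearly cancel the state, then the state nearly determines those that are due soon.

\begin{lemma}\label{lem:rigid}
Let $1<r\le\rho$. There are $K,C_0\ge2$, depending only on $r$ and $\rho$, with the following property. Let $(\Phi,g)$ be controllable of order $N$, with all eigenvalues in $[r,\rho]$ or all in $[-\rho,-r]$. Put $v_j=\Phi^{-j}g$ and define the norm
\begin{equation}\label{eq:fuel}
\|x\|_*=\inf\Big\{\sum_{j\ge0}|c_j|:\ x=\sum_{j\ge0}c_jv_j\Big\},
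\end{equation}
where the sums are finite. If $S$ is a set of at most $N/C_0$ nonnegative integers, then for all real coefficients,
\begin{equation}\label{eq:rigid}
|c_\ell|\le K^\ell\Big\|\sum_{j\in S}c_jv_j\Big\|_*,\qquad \ell\in S.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

The bound does not depend on $N$ or on where the other elements of $S$ lie. It is a weighted analogue of the null space property in sparse recovery \cite{cohen}.

\subsection{The Battery--Channel Law}
\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $\lambda$, $\rho$, and $\rho_0$, such that the following holds for all $\mu\in(0,1)$, all $B_m\ge1$, and every plant \eqref{eq:plant} of spectral radius at most $\rho$.
\begin{enumerate}[label=(\roman*)]
\item If $n\le c\Psi$, the plant is stabilizable.
\item If $F$ has at least $C(\Psi+1)$ real eigenvalues of modulus at least $\rho_0$, the plant is not stabilizable.
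\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:ach} and~\ref{app:conv}.
\end{proof}

\begin{remark}\label{rem:real}
Suppose that all unstable eigenvalues are real with modulus at least $\rho_0$. Then $n\ln\rho_0\le h\le n\ln\rho$, and Theorem~\ref{thm:main} identifies $\Psi$, up to constants, as the largest $h$ that the system can sustain. The expression \eqref{eq:Psi} has the form of the Shannon--Hartley formula, with $B_m$ in the role of the bandwidth and $\gamma$ in the role of the power.
\end{remark}

\subsection{Plants of Arbitrary Order}
Theorem~\ref{thm:main}(i) is conservative for a plant with many weakly unstable modes. In that case, one can transmit periodically and correct each lost input after a delay that lets the battery recover.

\begin{theorem}\label{thm:entropy}
There are an integer $\tau$ and a constant $C'$, depending only on $\lambda$ and $\rho$, such that a plant \eqref{eq:plant} of spectral radius at most $\rho$ is stabilizable whenever $(F^\tau,g)$ is controllable and
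\begin{equation}
\min\{B_m,\gamma\}\ge C'(1+h).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\begin{remark}\label{rem:entropy}
The pair $(F^\tau,g)$ is controllable if $F$ is invertible and its distinct eigenvalues have distinct $\tau$-th powers, since $F$ is then a polynomial in $F^\tau$. Moreover, $\gamma\ge2h$ is necessary even with unlimited energy \cite{elia,schenato}. For $B_m\ge\gamma$, Theorem~\ref{thm:entropy} is therefore tight up to constants for each plant that it covers, including plants with complex modes.
\end{remark}

\section{Stabilization under Age-Based Scheduling}
We call a schedule \emph{age-based} if\begin{equation}
d(k)=\pi\big(\min\{A(k-1),A_m\},B(k-1)\big)
\end{equation}
for some function $\pi$ and some finite $A_m$. This is the class optimized in \cite{nikkhah}. It contains the AoA-optimal policy computed there, the AoI-optimal policy, and all age-threshold policies. The inputs $u(k)$ may still be any function of the history.

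For $h>0$, let $\mathcal{P}_n(h)$ be the plant of order $n$ in which $F$ is $e^{h/n}$ times the cyclic shift of coordinates and $g$ is the first unit vector. Its Mahler measure is $e^h$, and its spectral radius $e^{h/n}$ tends to one as $n$ grows.

\begin{theorem}\label{thm:age}
Fix $\lambda,\mu\in(0,1)$, $B_m\ge1$, and $h>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\bar\lambda e^{2h}>1$, then for each age-based schedule and all sufficiently large $n$, no choice of inputs stabilizes $\mathcal{P}_n(h)$.
\item If $\bar\mu e^{2h}<1$ and $\bar\lambda e^{2h/n}<1$, then $\mathcal{P}_n(h)$ is stabilizable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:age}.
\end{proof}

\begin{remark}
If $\mu>\lambda$, both parts apply to every $h$ with $\bar\mu<e^{-2h}<\bar\lambda$ and all large $n$. Both age-optimal schedules then fail on a stabilizable plant. The condition in (i) involves neither $B_m$ nor $\mu$.
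\end{remark}

\begin{remark}\label{rem:cyclic}
The word ``real'' cannot be removed from Theorem~\ref{thm:main}(ii). By Theorem~\ref{thm:age}(ii), one battery unit stabilizes $\mathcal{P}_n(n\ln\rho)$ for all $n<\gamma/(2\ln\rho)$, although $\Psi$ is then only $\ln(1+\gamma)$.
\end{remark}

\section{Results}
We now read the theorems as design rules. Consider the plants of Remark~\ref{rem:real} with $n\ge2C$. By Theorem~\ref{thm:main}, such a plant is
\begin{align}
\text{stabilizable if }\ \gamma&\ge B_m\big(e^{n/(cB_m)}-1\big),\label{eq:up}\\
\text{not stabilizable if }\ \gamma&\le B_m\big(e^{n/(2CB_m)}-1\big).\label{eq:down}
\end{align}
Table~\ref{tab:regimes} lists the resulting orders of growth.

\begin{table}[t]
\centering
\caption{Erasure probability needed for $n$ real modes with moduli in $[\rho_0,\rho]$, as $n\to\infty$}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
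\hline
Energy supply & Tolerable erasure probability $\bar\mu$\\
\hline
Unlimited \cite{elia,schenato} & $e^{-2h}=\exp(-\Theta(n))$\\
$B_m\ge n$ & $\exp(-\Theta(n))$\\
$B_m=\lceil n/\ln n\rceil$ & $\exp(-n^{1+\Theta(1)})$\\
$B_m$ fixed & $\exp(-\exp(\Theta(n)))$\\
\hline
\end{tabular}
\end{table}

\textbf{The channel-limited region} is $B_m\ge\gamma$. There $\gamma\ln2\le\Psi\le\gamma$. Harvesting costs only a constant factor relative to unlimited energy, and more storage changes $\Psi$ by at most a factor $1/\ln 2$.

\textbf{The battery-limited region} is $B_m<\gamma$. There the channel is a poor substitute for storage, since squaring the erasure probability adds at most $B_m\ln2$ to $\Psi$. If $\gamma$ is at most polynomial in $n$, then \eqref{eq:down} forces a battery of order at least $n/\ln n$.

For the small-battery rows of Table~\ref{tab:regimes}, neither impairment alone explains the requirement. A singly exponential erasure probability suffices with unlimited energy, and by \eqref{eq:up} one battery unit suffices on a good enough channel. Theorem~\ref{thm:age} adds that regular actuation is not the goal in itself. An age-based schedule forgets its past, so it cannot guarantee an actuation in a particular distant slot. The stabilizing policies above reserve such slots in advance.

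\section{Conclusion}
For single-input plants whose unstable modes are real, bounded away from the unit circle, and within the range \eqref{eq:rho}, we determined up to constants how many modes an energy-harvesting actuator without a data buffer can stabilize. The answer is $B_m\ln(1+\gamma/B_m)$, and the converse covers all causal policies. We also gave an order-free sufficient condition and showed that age-optimal scheduling can lose stability altogether. We did not optimize the constants, and we bounded second moments without minimizing them. The requirement of a given plant with complex modes in the battery-limited region remains open. By Remark~\ref{rem:cyclic}, it cannot depend on the moduli of the eigenvalues alone.

\appendices

\section{Proofs of Lemma~\ref{lem:plan} and Theorem~\ref{thm:main}(i)}
\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Let $\|\cdot\|$ be the $\ell_1$ norm in the basis $F^{-n}g,\dots,F^{-1}g$. Identify this basis with $1,z,\dots,z^{n-1}$. Then $F$ acts as multiplication by $z$ modulo its characteristic polynomial $\chi$. The remainder of $z^m$ is
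\begin{equation*}
\frac{1}{2\pi \mathrm{i}}\oint_{|\zeta|=\rho_1}\frac{\zeta^m}{\chi(\zeta)}\,\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\,d\zeta .
\end{equation*}
On the contour, $|\chi(\zeta)|\ge(\rho_1-\rho)^n$. The second fraction is a polynomial in $z$ whose coefficients have $\ell_1$ norm at most $n\rho_1^{-1}(\rho_1+\rho)^n$. Using this with $m=k,\dots,k+n-1$ gives
\begin{equation}\label{eq:power}
\|F^k\|\le K_0^n\rho_1^k,\qquad K_0=2\rho_1\frac{\rho_1+\rho}{\rho_1-\rho}.
\end{equation}

Choose $t_i\in\{\sigma_i+1,\dots,\sigma_i+n\}$ to maximize $|\det[F^{-t_1}g,\dots,F^{-t_n}g]|$. The vectors of each window form a basis, so independent columns can be picked one at a time. Hence the maximum is positive, the $t_i$ are distinct, and the coordinate forms $c_i$ exist.

By Cramer's rule and maximality, $|c_i(F^{-t}g)|\le1$ for every $t$ in the $i$-th window. The coefficients of $x$ in the basis of that window have $\ell_1$ norm $\|F^{\sigma_i}x\|$. Therefore
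\begin{equation*}
|c_i(x)|\le\|F^{\sigma_i}x\|\le K_0^n\rho_1^{t_i-1}\|x\|.
\end{equation*}
Since $\|F^{-1}g\|=1$, we also have $\|F^{k-t_i}g\|\le K_0^n\rho_1^{k-t_i+1}$. The left side of \eqref{eq:plan} is thus at most $(n+1)K_0^{2n}\rho_1^k\|x\|$, and we take $K_1=2K_0^2$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:ach}
Split the state into its stable and unstable parts. The stable part is bounded in mean square whenever the applied inputs are. So assume $n\ge1$, and let $x$ denote the unstable part. Put $L_1=(3+2\ln K_1+4\ln\rho_1)L$ and $c=1/L_1$.

Let $y=n/B_m$. From $n\le c\Psi$ and $e^t-1\ge te^{t/2}$ for $t\ge0$, we obtain
\begin{equation*}
\gamma/B_m\ge e^{L_1y}-1\ge L_1y\,e^{L_1y/2}\ge yL_1^{y+1}.
\end{equation*}
Hence
\begin{equation}\label{eq:gammaach}
\gamma\ge nL_1^J .
\end{equation}

Consider one round and condition on the history at its start. Let $\tilde x$ be the trajectory with the same initial state and applied inputs, but without noise. Put $s_{J+1}=T=s_J+n\le2nL^J$. The round ends at one of the times $s_1,\dots,s_{J+1}$. We claim that
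\begin{equation}\label{eq:aj}
\E\big[\|\tilde x(s_j)\|^2\mathbf{1}\{\text{it ends at }s_j\}\big]\le a_j\|x(0)\|^2,
\end{equation}
where $a_j=9^{-j}$ for $j\le J$, and $a_{J+1}=1/8$.

Let $j\le J$. The transmitter is silent in the last $s_j-2nL^{j-1}$ slots up to $s_j$. If the round ends at $s_j$, fewer than $n$ units arrived in these slots. By \eqref{eq:chernoff} and \eqref{eq:plan}, the factor in \eqref{eq:aj} is at most
\begin{align*}
K_1^{2n}\rho_1^{2s_j}\theta^{-n}q^{s_j-2nL^{j-1}}
&\le\big(K_1^2\theta^{-1}q^{-2}\beta^L\big)^{nL^{j-1}}\\
&\le9^{-j}.
\end{align*}
If the round reaches $T$, every burst had enough energy. Then $\tilde x(T)=0$ unless one of the $n$ packets was erased. The factor is therefore at most $n\bar\mu K_1^{2n}\rho_1^{2T}$, which is at most $1/8$ by \eqref{eq:gammaach}. This proves \eqref{eq:aj}, and $\sum_ja_j\le1/4$.

Return to absolute time and let
\begin{equation*}
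f(k)=\E\big[\|x(k)\|^2\mathbf{1}\{\text{a round starts at time }k\}\big],
\end{equation*}
with $f(k)=0$ for $k<0$. Within a round, $\|x-\tilde x\|$ is at most a fixed multiple of the sum of the norms of the last $T$ noise terms. Hence, for $k\ge1$ and some finite $C_w$,
\begin{equation*}
f(k)\le2\sum_{j=1}^{J+1}a_jf(k-s_j)+C_w\le\tfrac12\max_{l<k}f(l)+C_w .
\end{equation*}
So $f$ is bounded. At any time, the current round started at most $T$ slots earlier. The state and the input are bounded by a fixed multiple of the state at that start, plus recent noise. Both therefore have bounded second moments. \hfill\qed

\section{Proofs of Lemma~\ref{lem:rigid} and Theorem~\ref{thm:main}(ii)}
\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
The $v_j$ are bounded and span the space, so \eqref{eq:fuel} is a norm. Replacing $\Phi$ by $-\Phi$ changes only the signs of the $v_j$, so we assume positive eigenvalues. Let $m=|S|$ and fix $\ell\in S$.

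Take any representation $\sum_{j\in S}c_jv_j=\sum_jc_j'v_j$. Put $u_j=c_j-c_j'$, with $c_j=0$ outside $S$, and let $t=\sum_{j\notin S}|u_j|$. It suffices to prove
\begin{equation}\label{eq:nsp}
|u_\ell|\le K^\ell t,
\end{equation}
because then $|c_\ell|\le K^\ell t+|c_\ell'|\le K^\ell\sum_j|c_j'|$. We may assume $u_\ell\ne0$.

The polynomial $U(\zeta)=\sum_ju_j\zeta^j$ satisfies $U(\Phi^{-1})g=0$. By controllability, the characteristic polynomial of $\Phi^{-1}$ divides $U$. Thus $U$ has at least $N$ zeros in $[1/\rho,1/r]$.

We remove the terms in $S\setminus\{\ell\}$ by the device in Laguerre's proof of the rule of signs \cite{polya}. The map $U\mapsto\zeta^{i+1}(\zeta^{-i}U)'$ multiplies $u_j$ by $j-i$. By Rolle's theorem, it lowers the number of zeros in $[1/\rho,1/r]$ by at most one. Therefore, with
\begin{equation*}
p(j)=\prod_{i\in S\setminus\{\ell\}}\frac{j-i}{\ell-i},
\end{equation*}
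the polynomial
\begin{equation*}
V(\zeta)=\sum_ju_jp(j)\zeta^j=u_\ell\zeta^\ell+\sum_{j\notin S}u_jp(j)\zeta^j
\end{equation*}
has at least $N-m+1$ zeros in that interval.

Put $r_1=r^{-1/2}$, $Q=(1-\sqrt{r_1})^{-1}$, and $a=|j-\ell|$. If $m'$ elements of $S$ lie on one side of $\ell$, their factors contribute to $|p(j)|$ at most
\begin{equation*}
\prod_{i=1}^{m'}\Big(1+\frac ai\Big)=\binom{a+m'}{m'}\le r_1^{-a/2}Q^{m'},
\end{equation*}
where the last step is the binomial theorem. Hence $|p(j)|\le r_1^{-j-\ell}Q^m$, and
\begin{equation}\label{eq:W}
|V(\zeta)-u_\ell\zeta^\ell|\le r_1^{-\ell}Q^mt\qquad\text{for }|\zeta|\le r_1 .
\end{equation}
Let $K=\max\{2,\rho Q/r_1\}$. Evaluating \eqref{eq:W} at one zero of $V$ in $[1/\rho,1/r]$ gives $|u_\ell|\le K^{\max\{\ell,m\}}t$. This proves \eqref{eq:nsp} for $\ell\ge m$.

For $\ell<m$, the same two bounds give $|V|\le2K^mt$ on $|\zeta|\le r_1$. Divide $V$ by the Blaschke factors of this disc for $N-m$ of its zeros in $[1/\rho,1/r]$. On $|\zeta|=1/r$, each factor has modulus at most $\sigma=2r_1/(1+r_1^2)<1$. The maximum principle and Cauchy's estimate then give
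\begin{equation*}
|u_\ell|\le r^\ell\sigma^{N-m}\,2K^mt\le\big(2rK\sigma^{C_0-1}\big)^mt .
\end{equation*}
Choosing $C_0\ge2$ with $2rK\sigma^{C_0-1}\le1$ completes the proof. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:conv}
For any policy, we construct an event on which the state grows. It prescribes at most one erasure and a small fraction of slots without energy arrivals.

\emph{Step 1: Constants.}
At least half of the real eigenvalues of modulus at least $\rho_0$ have the same sign. Let $N$ be their number. Projecting onto their generalized eigenspaces gives a controllable plant of order $N$, which we again call $(F,g)$. It suffices to show that this plant violates \eqref{eq:stable}.

Put $r=\sqrt{\rho_0}$ and $\Phi=F/r$, and take $v_j$, $\|\cdot\|_*$, $K$, and $C_0$ from Lemma~\ref{lem:rigid}. By \eqref{eq:fuel}, $\|v_j\|_*\le1$ and $\|\Phi^{-1}x\|_*\le\|x\|_*$. Let
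\begin{equation*}
\kappa=r^{-1/2},\qquad Z=1+\frac{8K}{1-\kappa}.
\end{equation*}
Fix $\varepsilon\in(0,1]$ so small that $\alpha=K^\varepsilon\kappa<1$ and $\bar\lambda^\varepsilon\ge r^{-1/3}$. Let $s=\lceil C_1(\Psi+1)\rceil$ and $I=\lfloor s/B_m\rfloor$. For a large enough $C_1$, independent of $\mu$ and $B_m$,
\begin{gather}
\varepsilon s\ge1,\qquad \sum_{\ell\ge s}8\ell\alpha^\ell\le\tfrac12,\qquad r^{s/3}\ge16Z^2,\label{eq:s1}\\
\gamma\le\tfrac13(\ln r)\,s\,(1+\varepsilon/2)^{I}.\label{eq:s2}
\end{gather}
To check \eqref{eq:s2}, suppose first that $\gamma\le B_m$. Then $\Psi\ge\gamma\ln2$, which suffices. Otherwise $\Psi\ge B_m\ln2$. For large $C_1$, we then have $\frac13(\ln r)s\ge B_m$ and $I\ge s/(2B_m)$, and hence $(1+\varepsilon/2)^I\ge1+\gamma/B_m$.

We choose $C$ so that the hypothesis gives $N\ge C_0(4s+1)$. Define
\begin{equation*}
\ell_0=s,\qquad \ell_{i+1}=\ell_i+\lfloor\varepsilon\ell_i\rfloor,\qquad T=\ell_I .
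\end{equation*}
Since $\varepsilon s\ge1$, we have $T\ge s(1+\varepsilon/2)^I$. So \eqref{eq:s2} gives $\bar\mu\ge r^{-T/3}$.

\emph{Step 2: Forecasts.}
Fix a policy and a block of $T$ slots. Count time from the start of the block, condition on the history up to then, and assume $x(0)\neq0$. Let $\tilde x$ be the trajectory with the same initial state and applied inputs, but without noise. Normalize it by
\begin{equation*}
Y(k)=\frac{Zr^{-k}\tilde x(k)}{\|x(0)\|_*},\qquad y(k)=\frac{Zr^{-k}\omega(k)u(k)}{\|x(0)\|_*}.
\end{equation*}
Then $\|Y(0)\|_*=Z$ and
\begin{equation}\label{eq:back}
Y(k-1)=\Phi^{-1}Y(k)-y(k)v_1 .
\end{equation}
Let $D_m(k)$ be the distance, in $\|\cdot\|_*$, from $Y(k)$ to the combinations of at most $m$ vectors $v_j$ with $j\ge1$. Then $D_m(k)\le D_0(k)=\|Y(k)\|_*$. Applying $\Phi^{-1}$ to an approximation of $Y(k)$ and using \eqref{eq:back}, we obtain
\begin{align}
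D_m(k)&\ge D_{m+1}(k-1),\label{eq:P1}\\
D_m(k)&\ge D_m(k-1)-|y(k)|.\label{eq:P2}
\end{align}

Call time $k$ \emph{dense} if $D_{2s}(k)\ge\kappa^k$, and \emph{sparse} otherwise. At a sparse time, choose a \emph{forecast} $(a_k(t))_{t>k}$ with at most $2s$ nonzero entries such that
\begin{equation*}
e_k=Y(k)+\sum_{t>k}a_k(t)v_{t-k}\quad\text{satisfies}\quad\|e_k\|_*<\kappa^k .
\end{equation*}
We take the first such forecast in a fixed list of those with rational entries, so that it is determined by $\mathcal{H}_k$.

We claim that if $k<t$ and all the times $k,\dots,t$ are sparse, then
\begin{equation}\label{eq:track}
|y(t)-a_k(t)|\le4K^{t-k}\kappa^k .
\end{equation}
Indeed, put $a_j(j)=y(j)$. For $k<j\le t$, \eqref{eq:back} gives
\begin{equation*}
\sum_{t'\ge j}\big(a_j(t')-a_{j-1}(t')\big)v_{t'-j+1}=\Phi^{-1}e_j-e_{j-1}.
\end{equation*}
The left side has at most $4s+1$ nonzero terms, and the right side has norm at most $2\kappa^k$. Lemma~\ref{lem:rigid} gives $|a_j(t)-a_{j-1}(t)|\le2K^{t-j+1}\kappa^k$. Summing over $j$ and using $K\ge2$ proves \eqref{eq:track}.

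\emph{Step 3: The event.}
In each slot $t\le T$, we impose at most one requirement, which is determined by $\mathcal{H}_{t-1}$.
\begin{enumerate}[label=(\alph*)]
\item If the times $0,\dots,t-1$ are all sparse and $|a_{t-1}(t)|>4K\kappa^{t-1}$, we require $M(t)=0$.
\item Suppose that there is a dense time before $t$, and let $k_0$ be the last one. Suppose also that $t$ lies in a window
\begin{equation*}
W_i=\big(k_0+\ell_i,\ \min\{k_0+\ell_{i+1},T\}\big],\quad 0\le i<I .
\end{equation*}
Call a slot $t'\in W_i$ \emph{marked} if
\begin{equation*}
|a_{k_0+\ell_i}(t')|>\eta_i,\qquad\text{where }\eta_i=4\kappa^{k_0}\alpha^{\ell_i}.
\end{equation*}
If $W_i$ has more than $B_m$ marked slots, we require $\Lambda(t)=0$.
\end{enumerate}
Let $\mathcal{G}$ be the event that all requirements are met. Two facts hold on $\mathcal{G}$.

First, if (a) applies in slot $t$, then $y(t)=0$, so $t$ is dense by \eqref{eq:track}. Hence (a) applies at most once.

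Second, suppose that all times after $k_0$, up to the end of a nonempty window $W_i$, are sparse. Then
\begin{equation}\label{eq:window}
\begin{gathered}
W_i\text{ has at most }B_m\text{ marked slots, and}\\
|y(t)|\le2\eta_i\text{ in its unmarked slots.}
\end{gathered}
\end{equation}
To see this, note that $W_i$ has at most $\varepsilon\ell_i$ slots. By \eqref{eq:track}, $|y(t)-a_{k_0+\ell_i}(t)|\le\eta_i$ throughout $W_i$. This gives the bound for the unmarked slots, and it shows that every marked slot has an actuation. If more than $B_m$ slots were marked, no energy would arrive in $W_i$, and the battery could not power all of them.

\emph{Step 4: The probability of the event.}
By \eqref{eq:window}, on $\mathcal{G}$ a window in which (b) imposes a requirement contains the next dense time. So between two consecutive dense times, at most one window is affected. Its at most $\varepsilon\ell_i$ slots are at most a fraction $\varepsilon$ of the distance between these times. No requirement is imposed after the last dense time. Thus (b) applies in at most $\varepsilon T$ slots.

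Assign to slot $t$ the factor $\mathbf{1}\{M(t)=0\}/\bar\mu$ if (a) applies, the factor $\mathbf{1}\{\Lambda(t)=0\}/\bar\lambda$ if (b) imposes a requirement, and $1$ otherwise. Each factor has conditional mean one, so their product has mean one. The product vanishes outside $\mathcal{G}$ and is at most $\bar\mu^{-1}\bar\lambda^{-\varepsilon T}$ on $\mathcal{G}$. Therefore
\begin{equation}\label{eq:prob}
\Pr(\mathcal{G})\ge\bar\mu\,\bar\lambda^{\varepsilon T}\ge r^{-2T/3}.
\end{equation}

\emph{Step 5: The state on the event.}
We show that on $\mathcal{G}$,
\begin{equation}\label{eq:survive}
\|Y(T)\|_*\ge\kappa^T/2 .
\end{equation}
If no time in $0,\dots,T$ is dense, then (a) never applies. By \eqref{eq:track}, $|y(t)|\le8K\kappa^{t-1}$ for all $t$. Then \eqref{eq:P2} with $m=0$ gives $\|Y(T)\|_*\ge Z-8K/(1-\kappa)=1$.

Otherwise, let $k_0\le T$ be the last dense time, so that $D_{2s}(k_0)\ge\kappa^{k_0}$. Each later slot is among the first $s$ after $k_0$, or lies in one of the windows $W_0,\dots,W_{I-1}$. We use \eqref{eq:P1} in those first slots and in the marked slots. By \eqref{eq:window}, there are at most $s+B_mI\le2s$ of these. We use \eqref{eq:P2} in all other slots. By \eqref{eq:window} and \eqref{eq:s1},
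\begin{equation*}
\|Y(T)\|_*\ge\kappa^{k_0}-\sum_{i<I}2\ell_i\eta_i\ge\kappa^{k_0}/2,
\end{equation*}
which proves \eqref{eq:survive}.

\emph{Step 6: Divergence.}
By \eqref{eq:survive}, $\|\tilde x(T)\|_*\ge r^{T/2}\|x(0)\|_*/(2Z)$ on $\mathcal{G}$. With \eqref{eq:prob} and \eqref{eq:s1}, this gives
\begin{equation*}
\E\big[\|\tilde x(T)\|_*^2\mid\mathcal{H}_0\big]\ge\frac{r^{T/3}}{4Z^2}\|x(0)\|_*^2\ge4\|x(0)\|_*^2 .
\end{equation*}
The inequality holds for every history and battery level, and it is trivial when $x(0)=0$. The difference $x(T)-\tilde x(T)$ is a fixed linear function of the noise in the block. Let $C_w$ be its root-mean-square norm. In absolute time, Minkowski's inequality shows that $X_j=(\E\|x(jT)\|_*^2)^{1/2}$ satisfies $X_{j+1}\ge2X_j-C_w$. Any initial state with $X_0>C_w$ therefore violates \eqref{eq:stable}. \hfill\qed

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
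We use a small-gain argument with an all-pass sensitivity function, as in \cite{elia,fu}, and add a delay. Fix $\tau$ with $(\rho/\rho_1)^\tau\le1/2$ and $\beta^\tau/\theta\le1/e$, and let $D=\lceil6\tau h\rceil+7$. For a suitable $C'$, the hypothesis implies
\begin{equation}\label{eq:D}
B_m\ge D,\qquad\gamma\ge D(1+2\tau\ln\rho_1).
\end{equation}
The transmitter sends exactly in the slots $\tau k$. Put $\Phi=F^\tau$, $X_k=x(\tau k)$, $u_k=u(\tau k)$, and $e_k=(1-\omega(\tau k))u_k$. Then
\begin{equation*}
X_k=\Phi X_{k-1}+(u_k-e_k)g+\xi_k,
\end{equation*}
where $\xi_k$ is the accumulated noise. The transmitter knows $e_k$ and $\xi_k$ at time $\tau k$.

\emph{Step 1: Failures.}
Suppose that at least $D$ units arrive in the $\tau D$ slots ending with slot $\tau k$. At most $D-1$ actuations occur in these slots before $\tau k$. If no unit is discarded there, energy is available in slot $\tau k$. If one is discarded, the battery was full, and $B_m\ge D$ gives the same conclusion. By \eqref{eq:chernoff},
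\begin{equation}\label{eq:delta}
\Pr\{\omega(\tau k)=0\mid\mathcal{H}_{\tau(k-D)}\}\le\delta=\bar\mu+\theta^{-D}q^{\tau D}.
\end{equation}

\emph{Step 2: The correction filter.}
Let $a_i$ be the unstable eigenvalues of $\Phi$. Put $m_i=\nu_0|a_i|$, with $\nu_0>1$ so close to one that $\Delta=\prod_im_i\le2e^{\tau h}$. Define
\begin{equation*}
\Theta(\zeta)=\prod_i\frac{1-a_i\zeta}{1-a_i\zeta/m_i^2}.
\end{equation*}
The $i$-th factor is analytic on $|\zeta|\le\nu_0$ and has modulus $m_i$ on the boundary. Hence $|\Theta|\le\Delta$ on this disc. For $|\zeta|\le\rho_1^{-\tau}$, we have $|a_i\zeta|\le1/2$, so the reciprocal of the $i$-th factor has modulus at most $2-m_i^{-2}\le m_i^2$. The $j$-th Taylor coefficient of $1/\Theta$ is therefore at most $\Delta^2\rho_1^{\tau j}$ in modulus.

Let $S$ be $\Theta$ times the Taylor polynomial of $1/\Theta$ of degree $D-1$. Then $S$ has real coefficients and $1-S(\zeta)=O(\zeta^D)$. Since $\rho_1^\tau\ge2$, on the unit circle
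\begin{equation*}
|1-S|\le1+\Delta^3(\rho_1^{\tau D}-1)\le\Gamma=8e^{3\tau h}\rho_1^{\tau D}.
\end{equation*}
By continuity, $|1-S|\le2\Gamma$ on a circle $|\zeta|=\nu$ with $1<\nu<\nu_0$.

\emph{Step 3: The closed loop.}
Since $(\Phi,g)$ is controllable, the effect of each $\xi_k$ can be cancelled by a fixed number of inputs that are linear in $\xi_k$ and start at index $k+D$. The same holds for $\xi_0=X_0$. Let $u^0$ be the sum of these inputs. Both $u^0$ and the state $X^0$ that it would produce without failures are bounded in mean square.

With $\zeta$ as the unit delay, the policy sends $u=u^0+(1-S)e$. Thus $u_k=0$ for $k<D$, and otherwise $u_k$ is determined by $\mathcal{H}_{\tau(k-D)}$. By \eqref{eq:delta}, $\E e_k^2\le\delta\,\E u_k^2$. Let $U_l^2=\sum_{k\le l}\nu^{2k}\E u_k^2$, which is finite, and define $U_l^0$ in the same way from $u^0$. Parseval's identity and causality give
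\begin{equation*}
U_l\le U_l^0+2\Gamma\sqrt\delta\,U_l .
\end{equation*}
By \eqref{eq:D} and the choice of $\tau$,
\begin{equation*}
4\Gamma^2\delta\le256e^{6\tau h}\big(e^{-D}+e^{-D}\big)\le512e^{-7}<1 .
\end{equation*}
Since $U_l^0=O(\nu^l)$, it follows that $U_l=O(\nu^l)$. Hence $\E u_l^2$ and $\E e_l^2$ are bounded.

Finally, the applied input is $u-e=u^0-Se$, so
\begin{equation*}
X=X^0-(\mathrm{Id}-\zeta\Phi)^{-1}g\,S(\zeta)\,e .
\end{equation*}
The zeros of $\Theta$ cancel all poles of this rational filter in the closed unit disc, so its impulse response is summable. Thus $X_k$ is bounded in mean square, and so is the state in the slots in between. \hfill\qed

\section{Proof of Theorem~\ref{thm:age}}\label{app:age}
\subsection{Proof of Theorem~\ref{thm:age}(i)}
The pair $(\min\{A,A_m\},B)$ is a finite Markov chain that does not depend on the plant noise. As noted in \cite{nikkhah}, the state $(A_m,B_m)$ is reachable from every state and has a self-loop. So $\Pr\{\omega(k)=1\}$ converges, uniformly in the initial state. Its limit is at most $\lambda$, since each actuation uses an energy unit. Fix $p$ with $e^{-2h}<p<\bar\lambda$. For all large $n$, the Markov property gives
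\begin{equation*}
\Pr\{\omega(n)=\omega(2n)=\dots=\omega(kn)=0\}\ge p^k,\quad k\ge1 .
\end{equation*}
On this event, the first coordinate of $x(kn)$ equals $e^{hk}x_1(0)$ plus a zero-mean noise term that is independent of the event. Hence $\E|x(kn)|^2\ge(pe^{2h})^kx_1(0)^2$, which is unbounded if $x_1(0)\ne0$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:age}(ii)}
Transmit in the slots of one residue class modulo $n$ until an actuation occurs, and then move to the next class. Each input cancels the first coordinate of $Fx(k-1)$. Any $n$ successive actuations therefore remove all dependence on the earlier state.

Choose $\rho_*>e^{h/n}$ with $\bar\lambda\rho_*^2<1$ and $\bar\mu\rho_*^{2n}<1$. From any history, the time to the next actuation is at most $G_1+nG_2$. Here $G_1$ is the wait for an energy arrival, and $G_2$ counts the subsequent slots of the current class up to the first channel success. These are independent geometric variables with parameters $\lambda$ and $\mu$, so $\E\rho_*^{2(G_1+nG_2)}<\infty$. By Markov's inequality, $j$ consecutive slots contain fewer than $n$ actuations with probability $O(\rho_*^{-2j})$.

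The schedule is independent of the noise. A noise term or initial state from $j$ slots earlier is amplified by at most $e^{hj/n}$, and it has vanished after $n$ actuations. Its root-mean-square contribution is thus $O((e^{h/n}/\rho_*)^j)$. Summing over $j$ proves \eqref{eq:stable}. \hfill\qed

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{nikkhahWPT} A.~Nikkhah, A.~Ephremides, and N.~Pappas, ``Age of actuation in a wireless power transfer system,'' arXiv:2303.00507, 2023.
\bibitem{nikkhahSem} A.~Nikkhah, A.~Ephremides, and N.~Pappas, ``Semantics in actuation systems: From age of actuation to age of actuated information,'' arXiv:2601.15496, 2026.
\bibitem{nikkhah} A.~Nikkhah, A.~Ephremides, and N.~Pappas, ``When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators,'' arXiv:2610.22304, 2026.
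\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{elia} N.~Elia, ``Remote stabilization over fading channels,'' \emph{Syst. Control Lett.}, vol.~54, no.~3, 2005.
\bibitem{schenato} L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol.~95, no.~1, 2007.
\bibitem{gupta} V.~Gupta and N.~C. Martins, ``On stability in the presence of analog erasure channels between controller and actuator,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, 2010.
\bibitem{quevedo} D.~E. Quevedo, J.~{\O}stergaard, and D.~Ne\v{s}i\'c, ``Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, 2011.
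\bibitem{ramnarayan} G.~Ramnarayan, G.~Ranade, and A.~Sahai, ``Side-information in control and estimation,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{bacinoglu} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679, 2019.
\bibitem{arafa} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020.
\bibitem{nourian} M.~Nourian, A.~S. Leong, and S.~Dey, ``Optimal energy allocation for Kalman filtering over packet dropping links with imperfect acknowledgments and energy harvesting constraints,'' arXiv:1402.6693, 2014.
\bibitem{cai} S.~Cai and V.~K.~N. Lau, ``MIMO precoding for networked control systems with energy harvesting sensors,'' arXiv:1605.00110, 2016.
\bibitem{dutta} M.~Dutta and R.~Singh, ``Optimal scheduling of uplink-downlink networked control systems with energy harvesting sensor,'' arXiv:2403.14189, 2024.
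\bibitem{watkins} N.~J. Watkins, K.~Gatsis, C.~Nowzari, and G.~J. Pappas, ``Stability of control systems with feedback from energy harvesting sensors,'' arXiv:1712.02847, 2017.
\bibitem{goreinov} S.~A. Goreinov and E.~E. Tyrtyshnikov, ``The maximal-volume concept in approximation by low-rank matrices,'' \emph{Contemp. Math.}, vol.~280, 2001.
\bibitem{cohen} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~1, 2009.
\bibitem{polya} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Part~V. Springer, 1976.
\bibitem{fu} M.~Fu and L.~Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~11, 2005.
\end{thebibliography}

\end{document}
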